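# Compactly Supported Kernels for Multi–task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli and Pontil relate $n$ tasks on $\mathbb R^d$ by the matrix–valued kernel $\phi(\|B_\ell x-B_qt\|)$, where $\phi$ is a Gaussian. We ask when the Gaussian can be replaced by the compactly supported function $(1-r)_+^\nu$. Known results allow this for $\nu\ge (nd+1)/2$. We prove that the least exponent which works for all matrices $B_\ell$ has exact order $d+\log n$. For each fixed $n\ge2$ it is asymptotic to $d$. Thus a second task doubles the exponent, and further tasks leave it unchanged to first order. The upper bound extends to Wendland functions and to polynomial maps in place of the matrices.

## 1 Introduction

We study the construction of sparse kernels for learning $n$ related functions on $\mathbb R^d$. Micchelli and Pontil [11, section 3.2] assign a $p\times d$ matrix $B_\ell$ to each task and observe that

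$$K_{\ell q}(x,t)=\phi(\|B_\ell x-B_qt\|),\qquad 1\le \ell,q\le n, \tag{1.1}$$

is a matrix–valued kernel when $\phi$ is a Gaussian. The resulting kernel matrices are dense. For a single task, a standard remedy is Askey's function $\phi_\nu(r):=(1-r)_+^\nu$ or one of the smoother functions derived from it by Wendland [14]. Since $\phi_\nu(r)$ behaves like $e^{-\nu r}$ near zero, $\nu$ measures the radius of the support in units of the correlation length. For sparsity it should be small.

How must $\nu$ grow with the number of tasks? Let $\nu(n,d)$ be the infimum of the exponents for which (1.1), with $\phi=\phi_\nu$, is a kernel for all $p$ and all $B_1,\dots,B_n$. By results of Askey [3] and Golubov [7], $\phi_\nu$ is positive definite on $\mathbb R^p$ if and only if $\nu\ge(p+1)/2$. The ranges of the $B_\ell$ span at most $nd$ dimensions, so

$$\frac{d+1}2=\nu(1,d)\le\nu(n,d)\le\frac{nd+1}2. \tag{1.2}$$

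All $nd$ dimensions occur already in the basic example of [11], which draws each task towards the average task. Some growth in $n$ is forced by Schoenberg's theorem [12], but we know of no earlier quantitative improvement of (1.2). We prove, for all $n\ge2$ and $d\ge1$, that

$$\max\Big\{d,\ \frac{\log n}{30}\Big\}\le \nu(n,d)\le 9(d+\log n+3), \tag{1.3}$$

where logarithms are natural. We also find the sharp constant when the tasks are few:

$$\nu(n,d)=(1+o(1))\,d\qquad\text{if } d\to\infty,\quad n\ge2,\quad n^2\log d=o(d). \tag{1.4}$$

The proofs also settle a scalar question. The exponent needed on arbitrary sets of $n$ points in Hilbert space has order $\log n$, whereas counting dimensions gives $n/2$.

Compactly supported matrix–valued kernels whose entries depend on $\|x-t\|$ have been studied in geostatistics, see e.g. [6]. The latent dimension models of [2] are closer to (1.1), and they too take their validity from the ambient space. The quantity $d+\log n$ recalls the Johnson–Lindenstrauss lemma [8], but a small distortion of distances can destroy positive definiteness. We work instead with the dimensions of spaces of polynomials, which were used in [1] for low rank approximation of kernels. Other ideas which we borrow are credited where they appear.

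Section 2 bounds Gaussian kernels with complex parameters by those with real parameters. Section 3 writes $\phi_\nu$ as a positive mixture of real Gaussians plus a small mixture of complex ones. These facts give the upper bounds in section 4. The lower bounds are proved in section 5.

## 2 Gaussian kernels with complex parameters

We call $\phi$ *positive definite on* $X\subseteq\mathbb R^p$ if every matrix $(\phi(\|x_i-x_j\|))$ with $x_i\in X$ is positive semidefinite. Thus (1.1) is a kernel exactly when $\phi$ is positive definite on the union of the ranges of the $B_\ell$. We fix finitely many points $x_i\in X$ and real numbers $y_i$, and define

$$Q(u):=\sum_{i,j}y_iy_j\,e^{-u\|x_i-x_j\|^2},\qquad u\in\mathbb C. \tag{2.5}$$

Note that $Q(b)\ge0$ for $b>0$.

### 2.1 Polynomial kernels

Let $P_j$ be the orthogonal projection of $(\mathbb R^p)^{\otimes j}$ onto the span of $\{x^{\otimes j}:x\in X\}$. Its rank is the dimension of the reproducing kernel Hilbert space of $(x,t)^j$ on $X$. For $X=\mathbb R^d$ this rank is $h_j:=(d)_j/j!$, where $(d)_j=d(d+1)\cdots(d+j-1)$.

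**Definition 1** *The set $X$ has type $(n,d)$ if $\operatorname{rank}P_j\le nh_j$ for all $j\ge0$.*

A union of $n$ subspaces of dimension at most $d$ has type $(n,d)$, and dilations preserve the type. For an operator $A$ on a tensor power, let $A^{(k)}$ be its partial trace over all but the first $k$ factors. The next lemma uses the expansion of the symmetrizer which underlies Chiribella's formula [5].

**Lemma 1** *If $X$ has type $(n,d)$ and $0\le k\le m$ then $P_m^{(k)}\preceq n(h_m/h_k)I$.*

PROOF. We use induction on $m$. The case $k=0$ is Definition 1, so let $k\ge1$ and $j=m-k$. The range of $P_m^{(k)}$ consists of symmetric tensors, so it suffices to test it on a symmetric unit tensor $v$.

Let $\Sigma$ be the average of all permutations of the $m$ factors. Since $P_m=(I\otimes P_j)P_m$ and $P_m\preceq\Sigma$,

$$(v,P_m^{(k)}v)=\operatorname{tr}[P_m(vv^*\otimes P_j)]\le\operatorname{tr}[\Sigma(vv^*\otimes P_j)].$$

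A fraction $\binom ki\binom ji/\binom mk$ of the permutations move exactly $i$ of the first $k$ factors into the last $j$ places. Multiplying $vv^*\otimes P_j$ on either side by a permutation within the two groups does not change it. Hence each of these permutations contributes the same trace as a swap of $i$ factors with $i$ factors, namely $\operatorname{tr}[(vv^*)^{(i)}P_j^{(i)}]$.

The operator $(vv^*)^{(i)}$ is positive with trace one, and $j<m$. By induction, the contribution is therefore at most $nh_j/h_i$. The Chu–Vandermonde identity gives $\sum_i\binom ki\binom ji/h_i=(d+j)_k/(d)_k$, and so

$$(v,P_m^{(k)}v)\le n\,\frac{k!\,j!}{m!}\,\frac{(d)_j}{j!}\,\frac{(d+j)_k}{(d)_k}=n\frac{h_m}{h_k}.\qquad\blacksquare$$

### 2.2 The Gaussian feature map

Part (a) below adapts the trace argument which Khare [9] gave for Vybíral's refinement [13] of Schur's product theorem. Part (b) uses an identity from quantum optics [10, equation (6)], which we verify directly.

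**Proposition 1** *Let $X$ have type $(n,d)$ and let $b>0$.*

(a) *If $0<a\le b$ then $Q(a)\le n\big(\frac{a+b}{2a}\big)^dQ(b)$.*

(b) *If $u\in\mathbb C$ and $\eta:=\frac12(1-|1-2u/b|)>0$ then $|Q(u)|\le n\eta^{-d}Q(b)$.*

PROOF. Let $\mathcal F$ be the Hilbert sum of the symmetric tensor powers of $\mathbb R^p$, and put

$$\Phi(x):=e^{-\|x\|^2/2}\big(x^{\otimes j}/\sqrt{j!}:j\ge0\big).$$

These vectors have dense span, and $(\Phi(x),\Phi(t))=e^{-\|x-t\|^2/2}$. The projection $P:=\bigoplus_jP_j$ fixes $\Phi(\lambda x)$ for $x\in X$ and $\lambda\in\mathbb R$.

For $0<\eta\le1$, define an isometry $V:\mathcal F\to\mathcal F\otimes\mathcal F$ by $V\Phi(x)=\Phi(\sqrt\eta\,x)\otimes\Phi(\sqrt{1-\eta}\,x)$. Comparing homogeneous terms gives

$$Vx^{\otimes m}=\sum_{k+j=m}\Big(\binom mk\eta^k(1-\eta)^j\Big)^{1/2}x^{\otimes k}\otimes x^{\otimes j}.$$

Let $\mathcal N(A)$ be the partial trace of $VAV^*$ over the second copy of $\mathcal F$. The operator $\mathcal N(P)=\sum_m\mathcal N(P_m)$ is block diagonal. By Lemma 1 its $k$-th block is

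$$\sum_{j\ge0}\binom{k+j}k\eta^k(1-\eta)^jP_{k+j}^{(k)}\preceq n\eta^k\sum_{j\ge0}\frac{(d+k)_j}{j!}(1-\eta)^j\,I .$$

Summing the binomial series, we obtain

$$\mathcal N(P)\preceq n\eta^{-d}I. \tag{2.6}$$

To prove (a), take $\eta=2a/(a+b)$ and set

$$T=\sum_iy_i\Phi(\sqrt{b+a}\,x_i)\Phi(\sqrt{b-a}\,x_i)^*,\quad v=\sum_iy_i\Phi(\sqrt{2a}\,x_i),\quad L=(v^*\otimes I)V.$$

Then $\operatorname{tr}(LPT)=\operatorname{tr}(LT)=\|v\|^2=Q(a)$. In the Hilbert–Schmidt norm, $\|T\|^2=Q(b)$ and $\|LP\|^2=(v,\mathcal N(P)v)\le n\eta^{-d}Q(a)$. The Cauchy–Schwarz inequality now gives (a).

To prove (b), dilate $X$ so that $b=1$. Let $U$ be the orthogonal operator on $\mathcal F\otimes\mathcal F$ which sends $\Phi(x)\otimes\Phi(t)$ to $\Phi(\frac{x+t}{\sqrt2})\otimes\Phi(\frac{x-t}{\sqrt2})$. Let $\Pi_r$ be the orthogonal projection onto the vectors whose image under $U$ has degree $r$ in the second factor, and put $W(u)=\sum_r(1-2u)^r\Pi_r$. Summing the exponential series gives

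$$\begin{aligned}&\big(\Phi(x')\otimes\Phi(t'),\,W(u)\,\Phi(x)\otimes\Phi(t)\big)\\&\qquad=\exp\Big(-\tfrac{1-u}2\big(\|x-x'\|^2+\|t-t'\|^2\big)-\tfrac u2\big(\|x-t'\|^2+\|t-x'\|^2\big)\Big).\end{aligned}\tag{2.7}$$

For $x'=x$ and $t'=t$ this equals $e^{-u\|x-t\|^2}$. For $u=\eta$ it equals $\operatorname{tr}[\mathcal N(\Phi(x)\Phi(x')^*)\,\mathcal N(\Phi(t)\Phi(t')^*)]$.

Now diagonalize $T:=\sum_iy_i\Phi(x_i)\Phi(x_i)^*=\sum_\alpha\lambda_\alpha f_\alpha f_\alpha^*$, with $f_\alpha$ orthonormal in the span of the $\Phi(x_i)$. Then $\sum_\alpha\lambda_\alpha^2=Q(1)$, and

$$Q(u)=\operatorname{tr}[W(u)(T\otimes T)]=\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta w_{\alpha\beta}(u),$$

where $w_{\alpha\beta}(u):=\sum_r(1-2u)^r\|\Pi_r(f_\alpha\otimes f_\beta)\|^2$. Since $|1-2u|=1-2\eta$, equation (2.7) and linearity give

$$|w_{\alpha\beta}(u)|\le w_{\alpha\beta}(\eta)=\operatorname{tr}[\mathcal N(f_\alpha f_\alpha^*)\,\mathcal N(f_\beta f_\beta^*)].$$

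Each $\mathcal N(f_\alpha f_\alpha^*)$ is positive with trace one, and $\sum_\beta f_\beta f_\beta^*\preceq P$. By (2.6), the symmetric nonnegative matrix $(w_{\alpha\beta}(\eta))$ has row sums at most $n\eta^{-d}$. Its norm obeys the same bound, which proves (b). $\blacksquare$

### 2.3 A sharper bound for few tasks

For $0\le s\le1$ we define

$$\gamma(s):=\log(1+s)-\frac s{1+s}=\int_0^s\frac{t\,dt}{(1+t)^2}. \tag{2.8}$$

The function $\gamma$ is increasing, and $\gamma(s)/s^2$ is decreasing. Given $0\le\theta<\pi/2$, we write $s=\sin\theta$, $c=\cos^2\theta$ and

$$G(\theta):=\log\sec\theta+2\gamma(s).$$

**Proposition 2** *Let $X$ be a union of $n\ge2$ subspaces of dimension at most $d$, and put $p=nd$ and $N=\binom n2$. If $a>0$ and $1+1/p\le\beta\le1+2/p$ then*

$$|Q(a+ia\tan\theta)|\le4\,(11p\sec^2\theta)^N e^{dG(\theta)}\,Q(\beta a\sec^2\theta).$$

PROOF. We may assume that $X\subseteq\mathbb R^p$ and, after a dilation, that $a=c$. We must then bound $|Q(u)|$, where $u=e^{i\theta}\cos\theta$, in terms of $Q(\beta)$. Put $w=1-u$, so that $\operatorname{Re}w=|w|^2=s^2$. We first show that

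$$|1-\alpha w|\ge e^{-\alpha G(\theta)},\qquad0\le\alpha\le1. \tag{2.9}$$

Apply the arithmetic–geometric mean inequality, with weights $\alpha$ and $1-\alpha$, to both of the expressions

$$|1-\alpha w|^2=\alpha c+(1-\alpha)(1-\alpha s^2)=\alpha c(2-\alpha)+(1-\alpha)^2.$$

The first is at least $c^\alpha(1-\alpha s^2)^{1-\alpha}\ge c^\alpha e^{-\alpha s^2}$. The second is at least $c^\alpha(2/e)^\alpha$, because

$$\log(2-\alpha)+\frac{1-\alpha}\alpha\log(1-\alpha)=\log\frac2e+\sum_{k\ge1}\frac{\alpha^k}k\Big(\frac1{k+1}-\frac1{2^k}\Big).$$

Since $4\gamma(0.6)>0.36>\log(e/2)$, we have $4\gamma(s)\ge s^2$ for $s\le0.6$ and $4\gamma(s)\ge\log(e/2)$ for $s\ge0.6$. This proves (2.9).

Let $R_1,\dots,R_N$ be the orthogonal projections onto the sums of pairs of the given subspaces. If $z\in X-X$ then $\|z\|^2$ is one of the numbers $(z,R_iz)$. Newton interpolation of $t\mapsto e^{wt}$ at these nodes is therefore exact at $\|z\|^2$. The Hermite–Genocchi formula for divided differences gives

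$$e^{w\|z\|^2}=\sum_{j=0}^{N-1}\frac{w^j}{j!}\Big(\prod_{i=1}^j(z,(I-R_i)z)\Big)\,\mathbb E_j\,e^{w(z,Az)}.$$

Here $\mathbb E_j$ averages over the convex combinations $A$ of $R_1,\dots,R_{j+1}$, with uniformly distributed weights. Each such $A$ satisfies $0\preceq A\preceq I$ and $\operatorname{tr}A\le2d$.

Write each factor $t=(z,(I-R_i)z)$ as the average of $\epsilon^{-1}\bar\zeta e^{\epsilon\zeta t}$ over $|\zeta|=1$, where $\epsilon=c/(4Np)$. We obtain

$$e^{-u\|z\|^2}=\int e^{-(z,Mz)}\,d\mu(M),\qquad z\in X-X,$$

for a complex measure $\mu$ of total variation at most $\sum_{j<N}\epsilon^{-j}/j!\le(11p/c)^N$. The matrices which occur have the form $M=M_0+\Delta$, where $M_0=I-wA$ and $\Delta$ is complex symmetric with $\|\Delta\|\le c/(4p)$.

The eigenvalues of $M_0$ lie on the segment from $1$ to $u$. Their real parts are at least $c$, their moduli are at least $\sqrt c$, and their reciprocals have real part at least one. Hence $\operatorname{Re}M\succ0$, and a Neumann series gives $\|M^{-1}-M_0^{-1}\|\le1/(2p)$. It follows that $\operatorname{Re}M^{-1}\succeq\beta^{-1}I$. By (2.9) we also have

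$$|\det M|\ge\big(1-\tfrac1{4p}\big)^p|\det M_0|\ge\tfrac34e^{-2dG(\theta)}.$$

The Fourier transform of $e^{-(z,Mz)}$ is $\pi^{p/2}(\det M)^{-1/2}e^{-(\xi,M^{-1}\xi)/4}$. Since $\beta^{p/2}\le e$, its modulus is at most $4e^{dG(\theta)}$ times the Fourier transform of $e^{-\beta\|z\|^2}$. To finish, integrate against $|\sum_jy_je^{i(\xi,x_j)}|^2d\xi$ and then against $|\mu|$. $\blacksquare$

## 3 Truncated powers as Gaussian mixtures

A nonzero function of compact support cannot be a positive mixture of Gaussians. We show that $\phi_\nu$ differs from such a mixture by a remainder which section 2 can control.

**Proposition 3** *Let $m\ge2$ be an integer, $a=2m$, $u_\theta=a+ia\tan\theta$ and $C_m=\frac2{m+1}(2/\sqrt e)^m$. There are integrable functions $\rho$ and $\omega$ such that, for $r\ge0$,*

$$C_m\phi_{m+1}(r)=\int_a^\infty e^{-br^2}\rho(b)\,db+\operatorname{Re}\int_0^{\pi/2}e^{-u_\theta r^2}\omega(\theta)\,d\theta, \tag{3.10}$$

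*and*

$$\rho(b)\ge\frac{e^{m\gamma(\sqrt{1-a/b})}}{\sqrt\pi\,b^{3/2}},\qquad|\omega(\theta)|\le e^{-m\gamma(\sin\theta)}\cos^{m-2}\theta. \tag{3.11}$$

PROOF. Put $g(t)=\phi_{m+1}(\sqrt t)$ for $t\ge0$ and $g(t)=1$ for $t<0$. For $\operatorname{Re}u>0$, integration by parts and Cauchy's theorem give

$$\int_{\mathbb R}e^{ut}g(t)\,dt=\frac{m+1}u\int_0^1e^{ur^2}(1-r)^m\,dr=\frac{m+1}u\big(J_0(u)-J_1(u)\big),$$

where $J_k(u):=\int_k^{k+i\infty}e^{ur^2}(1-r)^mdr$. The estimates below show that the right hand side is integrable on the line $\operatorname{Re}u=a$. By Fourier inversion,

$$g(t)=\frac{m+1}\pi\operatorname{Im}\int_a^{a+i\infty}e^{-ut}\big(J_0(u)-J_1(u)\big)\frac{du}u .$$

*The term $J_0$.* The function $J_0(u)=i\int_0^\infty e^{-uy^2}(1-iy)^mdy$ is a polynomial in $u^{-1/2}$ without constant term. For $t\ge0$ we may therefore turn its path of integration onto $[a,\infty)$. This gives the first integral in (3.10), with

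$$\rho(b)=\pi^{-1/2}b^{-3/2}(2/\sqrt e)^mH_m,\qquad H_k:=\mathbb E(1+iY)^k,$$

where $Y$ is a centered normal variable of variance $1/(2b)$. We have $H_0=H_1=1$ and $H_{k+1}=H_k-\frac k{2b}H_{k-1}$.

On $[0,m]$ the function $\lambda(k):=\frac12(1+\sqrt{1-2k/b})$ is decreasing and satisfies $\lambda=1-k/(2b\lambda)$. Induction gives $H_{k+1}\ge\lambda(k)H_k>0$ for $k<m$. With $\sigma=\sqrt{1-a/b}$, we conclude that

$$\log H_m\ge\int_0^m\log\lambda(k)\,dk=m\log\frac{1+\sigma}2+\frac{b(1-\sigma)^2}4=m\Big(\log\frac{\sqrt e}2+\gamma(\sigma)\Big).$$

This is the bound on $\rho$.

*The term $J_1$.* Let $u=u_\theta$ and $\kappa=a/u=e^{-i\theta}\cos\theta$. The substitution $r=1-\kappa v$ gives

$$J_1(u)=-\kappa^{m+1}\int e^{u-2av+a\kappa v^2}v^m\,dv,$$

taken along the ray $\arg v=\theta-\pi/2$. Put $v_0=\frac1{2(1+s)}$ and $v_1=\frac1{2(1-s)}$. We replace the ray by the segment $[0,v_1]$ followed by the half–line $\{v_1-iy:y\ge0\}$. This is allowed because both directions at infinity lie in the sector $|\arg v+\frac\pi2-\frac\theta2|<\frac\pi4$, where the integrand decays.

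On the new path $\operatorname{Re}(\kappa v^2)\le c\operatorname{Re}(v^2)$. The modulus of the integrand is thus at most $f(v)^m$, where

$$f(v):=|v|\exp\operatorname{Re}(2-4v+2cv^2).$$

The critical points of $f$ on the positive axis are $v_0$ and $v_1$. Its maximum on $[0,v_1]$ is $f(v_0)=\frac{\sqrt e}2e^{-\gamma(s)}$. Since $v_1^{-2}\le4c$ and $m\ge2$, we also have

$$f(v_1-iy)^m\le f(v_0)^m(1+4cy^2)e^{-4cy^2}.$$

Consequently,

$$|J_1(u)|\le f(v_0)^m\cos^{m+1}\theta\,\Big(\frac{1+s}{2c}+\frac{3\sqrt\pi}{8\sqrt c}\Big)\le\frac\pi2f(v_0)^m\cos^{m-1}\theta .$$

The second integral in (3.10) has $\omega(\theta)=-\frac2\pi(2/\sqrt e)^m\kappa\,J_1(u_\theta)\sec^2\theta$, and the bound on $\omega$ follows. $\blacksquare$

## 4 Kernel construction

### 4.1 Any number of tasks

Let $(\mathcal I\phi)(r):=\int_r^\infty t\phi(t)\,dt$. The Wendland functions are $\mathcal I^k\phi_\nu$ for $k=0,1,\dots$, and they all vanish for $r\ge1$. If $\nu'>\nu$ then $\phi_{\nu'}(r)$ is a positive multiple of

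$$\int_0^1\phi_\nu(r/t)\,t^\nu(1-t)^{\nu'-\nu-1}dt.$$

Hence, on a class of sets closed under dilation, positive definiteness of $\mathcal I^k\phi_\nu$ persists when $\nu$ increases.

**Theorem 1** *If $X$ has type $(n,d)$ and $\nu\ge9(d+k+\log n+3)$ then $\mathcal I^k\phi_\nu$ is positive definite on $X$.*

PROOF. Put $D=d+k$. It suffices to treat the exponent $m+1=\lfloor\nu\rfloor$, for which $m\ge9(D+\log n)+25$. Write $\tilde Q(u)=u^{-k}Q(u)$. Since $\mathcal I$ multiplies $e^{-ur^2}$ by $1/(2u)$, equation (3.10) reduces the theorem to the inequality

$$\int_0^{\pi/2}|\tilde Q(u_\theta)\,\omega(\theta)|\,d\theta\le E:=\int_a^\infty\tilde Q(b)\rho(b)\,db. \tag{4.12}$$

The quantity $\frac12(b-|b-2u_\theta|)$ is nondecreasing in $b$ and equals $a/(1+s)$ at $b=2a\sec^2\theta$. Proposition 1(b) and the bound $|u_\theta|\ge a$ therefore give

$$|\tilde Q(u_\theta)|\le n\Big(\frac{(1+s)b}a\Big)^D\tilde Q(b),\qquad b\ge2a\sec^2\theta .$$

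In this range $\rho(b)\ge\pi^{-1/2}b^{-3/2}e^{0.12m}$, because $\gamma(1/\sqrt2)>0.12$. Integrating the resulting lower bound for $\tilde Q(b)\rho(b)$, we obtain

$$|\tilde Q(u_\theta)|\le\sqrt{\pi m}\;n(2D+1)\,2^D(1+s)^D\sec^{2D+1}\theta\;e^{-0.12m}E.$$

Let $q=m-2D-3$, so that $q\ge7m/9\ge7D$. Then

$$\int_0^{\pi/2}(1+\sin\theta)^D\cos^q\theta\,d\theta\le\int_{\mathbb R}e^{D\theta-q\theta^2/2}d\theta\le\sqrt{\frac{18\pi}{7m}}\;e^{D/14}.$$

By (3.11), the left hand side of (4.12) is at most $E$ times

$$\pi\sqrt{18/7}\;n(2D+1)\,2^De^{D/14-0.12m}.$$

Since $\log(2D+1)\le1.09+0.29D$, the logarithm of this factor is at most $2.71+\log n+1.06D-0.12m$, which is negative. $\blacksquare$

The case $k=0$ gives the upper bound in (1.3). Any $n$ points have type $(n,1)$, so $\phi_\nu$ is positive definite on them once $\nu\ge9(\log n+4)$. Theorem 1 also applies to nonlinear task maps, as permitted in [11, Lemma 2].

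**Corollary 1** *Let $z_1,\dots,z_n:\mathbb R^d\to\mathbb R^p$ be polynomial maps of degree at most $r$, where $r\ge1$. If $\nu\ge9(d+d\log r+k+\log n+4)$ then*

$$K_{\ell q}(x,t)=(\mathcal I^k\phi_\nu)(\|z_\ell(x)-z_q(t)\|)$$

*is a matrix–valued kernel.*

PROOF. Let $X\subseteq\mathbb R^{p+1}$ consist of all points $(z_\ell(x),1)$. The forms of degree $j$ restrict to a space of dimension at most $n\binom{rj+d}d\le nr^d\binom{j+d}d$ on $X$. Thus $X$ has type $(nr^d,d+1)$. $\blacksquare$

### 4.2 The sharp constant

**Theorem 2** *If $d\to\infty$, $n\ge2$ and $n^2\log d=o(d)$ then $\nu(n,d)\le(1+o(1))d$.*

PROOF. Fix $0<\sigma<1/2$, and put $d'=d\,\frac{1+\sigma}{1-\sigma}$ and $m=\lceil d'+\sigma d\rceil$. Let $X$, $p$ and $N$ be as in Proposition 2. We verify (4.12) with $k=0$ for all large $d$. This gives $\nu(n,d)\le m+1$, and the theorem follows on letting $\sigma\to0$.

Given $\theta$, set $s'=\max\{s,\sigma\}$, $b=a/(1-s^2)$ and $b'=a/(1-s'^2)$. If $s<\sigma$ then (2.8) gives

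$$\log\frac{b+b'}{2b}\le\frac{\sigma^2-s^2}{2(1-\sigma^2)}\le\frac{1+\sigma}{1-\sigma}\big(\gamma(s')-\gamma(s)\big).$$

If $s\ge\sigma$, the first and last expressions vanish. Put $G'=\log\sec\theta+\gamma(s)+\gamma(s')$. Proposition 2, followed by Proposition 1(a), shows that

$$|Q(u_\theta)|\le4n(11p\sec^2\theta)^Ne^{d'G'}Q(\beta b'),\qquad1+1/p\le\beta\le1+2/p.$$

The numbers $\beta b'$ fill an interval of length $b'/p$ on which $\rho\ge\pi^{-1/2}(2b')^{-3/2}e^{m\gamma(s')}$. Since $b'\le\frac43a\sec^2\theta$, one of them satisfies

$$Q(\beta b')\le9p\sqrt m\,\sec\theta\;e^{-m\gamma(s')}E.$$

Combining these bounds with (3.11) yields

$$|Q(u_\theta)\,\omega(\theta)|\le36np\sqrt m\,(11p)^N\sec^{2N+3}\theta\;e^{-(m-d')G'}E.$$

Now $G'\ge\log\sec\theta+\gamma(\sigma)$, and $m-d'\ge\sigma d\ge2N+3$ for large $d$. The right hand side is therefore at most

$$36np\sqrt m\,(11p)^Ne^{-\sigma\gamma(\sigma)d}\,E$$

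for every $\theta$. Since $N\log(11p)=o(d)$, the coefficient of $E$ tends to zero. This proves (4.12). $\blacksquare$

## 5 Lower bounds

The two terms in (1.3) have different causes. Two orthogonal subspaces force the exponent $d$, and the vertices of a cube force the logarithm. The following theorem completes the proofs of (1.3) and (1.4).

**Theorem 3** *If $n\ge2$ then $\nu(n,d)\ge d$ and $\nu(n,d)\ge\frac1{30}\log n$.*

PROOF. *Orthogonal subspaces.* Suppose that $\phi_\nu$ is positive definite on the union of two orthogonal copies of $\mathbb R^d$. Then $\nu\ge(d+1)/2$. For such $\nu$, the Fourier transform of $\phi_\nu(\|\cdot\|)$ on $\mathbb R^d$ is $O((1+\|\xi\|)^{-d-1})$, see [4, Theorem 2].

Choose a smooth $\chi\ge0$ supported in $(\frac13,\frac23)$ with $\chi(\frac12)>0$, and put

$$f_\tau(x)=\|x\|^{2-d}\chi(\|x\|^2)e^{i\tau\|x\|^2}.$$

The $L^2$ norm of $f_\tau$ does not depend on $\tau$. On its support, $\|2\tau x-\xi\|\ge\tau/10$ whenever $\|\xi\|\le\tau$. Integration by parts shows that $\hat f_\tau$ decays faster than any power of $\tau$, uniformly on this ball. By Plancherel's theorem, the quadratic form of $\phi_\nu$ on $\mathbb R^d$ is $O(\tau^{-d-1})$ at both $f_\tau$ and $\bar f_\tau$.

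Place these two densities on the two subspaces. The Cauchy–Schwarz inequality gives

$$\iint\phi_\nu\big(\sqrt{\|x\|^2+\|x'\|^2}\big)f_\tau(x)f_\tau(x')\,dx\,dx'=O(\tau^{-d-1}).$$

In polar coordinates, the left hand side is a fixed positive multiple of

$$\int_0^1(1-t)^\nu\,\frac{(\chi*\chi)(t)}{(1+\sqrt t)^\nu}\,e^{i\tau t}\,dt.$$

The middle factor is smooth, vanishes near $0$ and is positive at $1$. By the standard endpoint expansion of Fourier integrals, the modulus of the integral is asymptotic to a positive multiple of $\tau^{-\nu-1}$. Hence $\nu\ge d$.

*The cube.* Since $\nu(n,d)\ge1$, we may assume that $\log n>30$. Then $m:=\lfloor\log_2n\rfloor\ge43$. Let $\nu$ be the least integer greater than $\nu(n,d)$. The vertices of the cube $\{0,\sqrt t\}^m$ lie on at most $n$ lines through the origin. Giving them alternating signs, we find that

$$h(t):=\sum_{k=1}^m(-1)^k\binom mk\big(\phi_\nu(\sqrt{kt})-1\big)\ge0,\qquad t>0.$$

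For $z=-\frac14+i\tau$, integration by parts and the beta integral give

$$\int_0^\infty h(t)t^{z-1}dt=\frac{2\,\nu!\,S(\tau)}{\prod_{j=0}^\nu(2z+j)},\qquad S(\tau):=\sum_{k=1}^m(-1)^k\binom mkk^{1/4-i\tau}.$$

Since $h\ge0$, the modulus of this integral is largest at $\tau=0$. Moreover, the formula $k^{1/4}=C\int_0^\infty(1-e^{-kb})b^{-5/4}db$ shows that

$$|S(0)|=C\int_0^\infty(1-e^{-b})^mb^{-5/4}db\le1.$$

Thus, for $0<\lambda\le1$,

$$|S(\tau)|\le\prod_{j=0}^\nu\Big|1+\frac{2i\tau}{j-1/2}\Big|\le\lambda^{-\nu-1}\prod_{j=0}^\infty\Big|1+\frac{2i\lambda\tau}{j-1/2}\Big|\le\lambda^{-\nu-1}e^{(\pi+2)\lambda|\tau|}.$$

The last step uses $1+y^2\le e^{|y|}$ for $j=0$ and the product formula for $\cosh$ for $j\ge1$. With $\lambda=e^{-5}$ we obtain $|S(\tau)|\le e^{5(\nu+1)+0.14m}$ for $|\tau|\le4m$.

On the other hand, let $k$ index the coefficient of $S$ of largest modulus. This modulus is at least $2^m/(m+1)$. Average $k^{i\tau}S(\tau)$ against the probability density $\frac1{4m}(1-\frac{|\tau|}{4m})_+$. Since $|\log(j/k)|\ge|j-k|/m$, the coefficient of index $j\ne k$ receives a weight of at most $\frac14(j-k)^{-2}$. Hence

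$$\max_{|\tau|\le4m}|S(\tau)|\ge\Big(1-\frac{\pi^2}{12}\Big)\frac{2^m}{m+1}\ge\frac{2^m}{6m}.$$

The two estimates give $5(\nu(n,d)+2)\ge0.55m-\log(6m)$. For $m\ge43$ this implies that

$$\nu(n,d)\ge\tfrac1{30}(m+1)\log2\ge\tfrac1{30}\log n.\qquad\blacksquare$$

## 6 Conclusions and future directions

We have shown that truncated powers give multi–task kernels of the form (1.1) at an exponent of exact order $d+\log n$, although the tasks may span $nd$ dimensions. We do not expect the constants $9$ and $1/30$ to be sharp. It would be interesting to know whether $\nu(n,d)\sim d$ holds whenever $n\ge2$ and $\log n=o(d)$. Our proof does not reach this range, because Proposition 2 loses a factor for each pair of tasks. Finally, our lower bounds concern the truncated powers only. Finding the smallest possible support among all radial functions with a given behavior at the origin remains open.
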